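# Transition between standard imsets and essential graphs for directed graphs with cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený and Vomlel showed how to pass between the essential graph and the standard imset of an acyclic directed graph. We remove the assumption of acyclicity. Call two directed graphs without loops *equivalent* if they have the same standard imset. We prove that an equivalence class is determined by its essential graph, provided that the cyclic triangles are marked. A formula gives the imset from this marked graph in polynomial time. A two-stage algorithm recognizes standard imsets over $n$ variables, given by their non-zero values, and reconstructs the marked graph in $O(n^3)$ operations.

We also compute the size of a class in time $2^{\omega}n^{O(1)}$, where $\omega$ is the largest number of nodes joined pairwise by two-cycles. This is polynomial for graphs without two-cycles. In general the problem is #P-complete, and the counting exponential-time hypothesis excludes time $2^{o(\omega)}n^{O(1)}$.

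## 1 Introduction

The motivation for this paper is learning graphical models with feedback. Different graphs may describe the same model, so a search procedure benefits from having one representative for a whole class of them.

For acyclic directed graphs two such representatives are well established: the *essential graph* (Andersson, Madigan and Perlman, 1997) and the *standard imset* (Studený, 2005). Studený and Vomlel (2004; 2009) gave a formula leading from the former to the latter, and an algorithm leading back. Hemmecke, Lindner and Studený (2010) obtained another polynomial reconstruction through the *characteristic imset*. Wienöbst, Bannach and Liśkiewicz (2023) showed that the graphs represented by an essential graph can be counted and sampled in polynomial time. All these results assume acyclicity.

The standard imset can be defined for any directed graph. Studený and Haws (2013) described the convex hull of the resulting vectors by exponentially many inequalities. Johnson and Semnani (2025) gave these vectors a statistical meaning: graphs with the same imset are covariance equivalent as linear structural equation models. They pointed out that a search over imsets requires a way to recover a graph from its imset, and they studied the classes through a toric ideal. For cyclic graphs, equality of imsets is strictly finer than covariance equivalence, and our results concern equality of imsets only.

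The topic of this paper is the transition for arbitrary directed graphs without loops, two-cycles included. The essential graph alone no longer suffices, since a directed cycle on three nodes and a transitive triangle have the same one. We show that marking the cyclic triangles removes all ambiguity (Theorem 1), and that both directions of the transition take polynomial time (Theorems 2 and 3). An acyclic graph has no marks, so the transition of Studený and Vomlel is a special case.

The same methods give the size of a class. Theorem 4 extends polynomial counting and sampling from acyclic graphs to all graphs with $\omega=O(\log n)$. Theorem 5 shows that exponential dependence on $\omega$ is necessary under the counting exponential-time hypothesis.

Section 2 recalls basic concepts, and Section 3 introduces the graphical characteristics we need. Section 4 gives a general formula for the imset, which Section 5 adapts for computation. The reconstruction algorithm is in Section 6. Section 7 deals with counting and sampling.

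## 2 Basic concepts

### 2.1 Graphical notions

Let $N$ be a set of $n\ge1$ nodes. A *directed graph* $G$ over $N$ is given by arbitrary parent sets $pa_G(a)\subseteq N\setminus\{a\}$, $a\in N$. We write $X+a$ for $X\cup\{a\}$, put $fa_G(a)=pa_G(a)+a$, and denote the subgraph induced by $C$ by $G_C$.

A pair of nodes is *non-adjacent*, *single* or *double* if it is joined by zero, one or two arrows, respectively. A *cyclic triangle* consists of three nodes whose pairs are all single and form a directed cycle. Let $\omega(G)$ be the largest size of a set all of whose pairs are double. Thus $\omega(G)=1$ iff $G$ has no two-cycle.

The cliques (maximal complete sets) of a chordal undirected graph $\Lambda$ can be ordered as $K_1,\dots,K_m$ so that each separator $S_i=K_i\cap\bigcup_{j<i}K_j$, $i\geq 2$, lies in an earlier clique. Such an ordering can be found in polynomial time. Separators may be empty, and the graph without nodes has the clique $\emptyset$. With $\delta_A$ denoting the indicator of the set $A$, put
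$$m_\Lambda=\sum_{i\ge1}\delta_{K_i}-\sum_{i\ge2}\delta_{S_i}.$$
A set $Y$ lies in $S_i$ iff it lies both in $K_i$ and in an earlier clique. Hence
$$\sum_{Y'\supseteq Y}m_\Lambda(Y')=\begin{cases}1&\text{if $Y$ is a complete set of $\Lambda$,}\\0&\text{otherwise.}\end{cases}\tag{1}$$

### 2.2 Imsets

An *imset* is an integer-valued function on the subsets of $N$. Algorithms receive and return it as the list of its non-zero values. The *standard imset* of $G$ is
$$u_G=\delta_N-\delta_\emptyset-s_G,\qquad\text{where}\quad s_G=\sum_{a\in N}\bigl(\delta_{fa_G(a)}-\delta_{pa_G(a)}\bigr).$$
The *characteristic imset* is
$$c_G(S)=\sum_{X\supseteq S}s_G(X)=|\{a\in S:\ S\subseteq fa_G(a)\}|.\tag{2}$$
By Möbius inversion, each of $u_G,s_G,c_G$ determines the others.

### 2.3 Equivalence and essential graph

Let $[G]$ be the class of directed graphs $H$ with $u_H=u_G$. By (2), $c_G(\{a,b\})$ is the number of arrows between $a$ and $b$. Three nodes with single pairs form a cyclic triangle iff $c_G$ vanishes on that triple. So the types of pairs, the cyclic triangles and $\omega$ are the same throughout $[G]$.

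The *essential graph* $G^*$ has the arrows common to all members of $[G]$, in particular both arrows of every double pair. It has a *line* $a-b$ for each single pair whose direction varies within $[G]$. The *marked essential graph* is $G^*$ together with the list of node sets of cyclic triangles.

**Remark.** The sum of $s_G(X)$ over the sets $X$ meeting $A$ is the number of nodes of $A$ with no parent in $A$. A graph is acyclic iff this number is positive for all $A\neq\emptyset$. Hence the class of an acyclic graph contains only acyclic graphs. It is then the Markov equivalence class (Studený, 2005, Corollary 7.1), and $G^*$ is the usual essential graph.

**Example.** Let $G$ consist of $1\to2\to3\to1$, $\ 1\to4\leftarrow2$ and $3\to5\leftarrow4$. Then
$$s_G=\delta_{13}+\delta_{23}+\delta_{124}+\delta_{345}-\delta_1-\delta_2-\delta_3-\delta_{34}.$$
As Section 6 will show, $G^*$ has the lines $12,13,23,14,24$ and the arrows $3\to5\leftarrow4$. The triangle $123$ is marked.

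### 2.4 Flows

A *network* is a finite acyclic directed multigraph with an integer *demand* at each vertex. We speak of its vertices and arcs, to distinguish them from nodes and arrows. A *flow* assigns non-negative integers to the arcs so that inflow minus outflow equals the demand at every vertex. Every flow is a sum of directed paths from vertices of negative demand to vertices of positive demand.

An *upper set* is a set of vertices which no arc leaves. Its *value*, written $\operatorname{val}$, is its total demand. This is the amount that any flow sends into it. The complement of an upper set is a *lower set* and is given the same value. For two upper sets, or two lower sets,
$$\operatorname{val}(U\cup U')+\operatorname{val}(U\cap U')=\operatorname{val}(U)+\operatorname{val}(U').\tag{3}$$
No arc joins two disjoint upper sets, or two disjoint lower sets.

The *Boolean network* has the subsets of $N$ as vertices. For $a\notin X$ it has an arc $X\to X+a$ with *label* $a$. A graph $G$ defines the flow with demand $s_G$ that uses each arc $pa_G(a)\to fa_G(a)$ once. The following observation is essentially a flow version of the description by Studený and Haws (2013).

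**Lemma 1.** *Let an imset $s$ satisfy*
$$\sum_Xs(X)=0,\qquad \sum_{X\ni a}s(X)=1\quad(a\in N),\tag{4}$$
*as every $s_G$ does. Then the flows with demand $s$ in the Boolean network are exactly the flows of the graphs $G$ with $s_G=s$.*

*Proof.* The arcs entering the upper set $\{X:a\in X\}$ are those labelled $a$, and this set has value one. So a flow uses exactly one arc of each label, and uses it once. The tails of these arcs are the parent sets of a graph with $s_G=s$. The converse is immediate. ∎

### 2.5 Tight sets

A network with vertex set $V$ is *reduced* if it is connected, it has a flow, and every arc is used by some flow. In such a network every upper or lower set other than $\emptyset$ and $V$ has positive value. We call the set *tight* if its value is one.

**Lemma 2.** *In a reduced network the following holds for upper sets, and likewise for lower sets.*

*(a) Every tight set is connected.*

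*(b) If $\operatorname{val}(U)\le1$ and $U$ meets a tight set $U'$, then $\operatorname{val}(U\cup U')\le1$.*

*(c) Suppose that the union of a family of tight sets is not $V$. Then its value is the number of connected components of the intersection graph of the family. This graph is chordal, and any pairwise intersecting members of the family have a common vertex.*

*Proof.* The connected components of a tight upper set are upper sets of positive value, which gives (a). Part (b) follows from (3).

In (c), the union of a subfamily with connected intersection graph is tight by (b). This gives the value. By (3), two intersecting tight sets whose union is not $V$ have a tight intersection.

Let $U_1,\dots,U_k$, $k\ge3$, be a chordless cycle of the intersection graph. Then
$$U_1\cap(U_2\cup\dots\cup U_k)=(U_1\cap U_2)\cup(U_1\cap U_k)$$
is tight, hence connected. The two non-empty upper sets on the right must therefore meet. So $k=3$, and the three sets have a common vertex.

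Finally, let $U_1,\dots,U_k$ intersect pairwise. The sets $U_1\cap U_i$, $i\ge2$, are tight, and they intersect pairwise by the case of three sets. Induction on $k$ gives a common vertex. ∎

## 3 Graphical characteristics

### 3.1 Components and parent sets

A *component* of $G^*$ is a connected component of the graph formed by the lines on the node set $N$. The graph $G^*$ need not be a chain graph, and a component may contain arrows. Nevertheless, the components can be treated separately.

**Lemma 3.**

*(a) Each component $C$ has a set $P(C)$ such that $pa_H(a)\setminus C=P(C)$ for all $a\in C$ and $H\in[G]$.*

*(b) The map $H\mapsto(H_C)_C$ is a bijection from $[G]$ onto $\prod_C[G_C]$, and*
$$s_G=\sum_C\sum_{X\subseteq C}s_{G_C}(X)\,\delta_{X\cup P(C)}.\tag{5}$$

*(c) For each component $C$, the arcs used by members of $[G_C]$, with their end vertices and the demand $s_{G_C}$, form a reduced network.*

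*Proof.* Let $H,H'\in[G]$. Take the arcs used by $H$ but not $H'$, together with the reversals of those used by $H'$ but not $H$. Every vertex then has equal in-degree and out-degree. So these arcs split into directed cycles without repeated vertices, which we call *exchange cycles*.

Along an exchange cycle, each of its labels $a$ is added once, to the set $pa_H(a)$, and removed once, leaving the set $pa_{H'}(a)$. These two sets differ in $b$ iff the occurrences of $a$ and $b$ alternate on the cycle. Hence the lines of $G^*$ are exactly the pairs that alternate on some exchange cycle, for some $H,H'$.

We claim that the labels of an exchange cycle are connected by alternation. Write them as a word, starting anywhere, and let $I_a$ be the interval from the first occurrence of $a$ to the second. Choose a connected component $A$ of the alternation relation for which the interval $I=\bigcup_{a\in A}I_a$ is shortest.

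Suppose that a label $b\notin A$ occurs in some $I_a$ with $a\in A$. Then $I_b$ lies strictly inside $I_a$. Any label alternating with $b$ is also outside $A$ and occurs in $I_a$, so the same holds for it. Thus the whole component of $b$ lies strictly inside $I_a$, contrary to the choice of $A$.

Therefore $I$ consists of both occurrences of the labels in $A$, and the cycle is at the same vertex before and after $I$. So $I$ is the whole word, which proves the claim. In particular, all labels of an exchange cycle lie in one component of $G^*$.

(a) Let $p\notin C$ and $a\in C$. Whether $p\in pa_H(a)$ does not depend on $H$, because $\{p,a\}$ is not a line. If $a-b$ is a line, take an exchange cycle on which $a,b$ alternate. The node $p$ is not one of its labels, so it belongs to all or none of its vertices. Thus $p$ is a parent of $a$ iff it is a parent of $b$.

(b) Formula (5) and injectivity follow from (a). By (2), $c_{H_C}$ is the restriction of $c_H$ to subsets of $C$, so $H_C\in[G_C]$. Formula (5) holds for every graph with the outside parent sets $P(C)$. Hence replacing each $G_C$ by an equivalent graph preserves $s_G$.

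(c) Only connectedness needs proof. Consider the arcs used by members of $[G]$ whose labels lie in $C$. Two distinct such arcs with the same label lie on a common exchange cycle. For each line $a-b$ in $C$, some arcs labelled $a$ and $b$ lie on a common exchange cycle. All labels on these cycles belong to $C$, so the arcs form a connected network. By (a) and (b), removing $P(C)$ from each vertex gives the network in question. ∎

An exchange cycle of length four corresponds to the reversal of a covered arrow (Chickering, 1995).

### 3.2 Regular sets

Let $\Gamma$ be the undirected graph of single pairs. A non-empty subset $S$ of a component is *regular* if

- any two nodes of $S$ are adjacent,
- $S$ contains no cyclic triangle, and
- $\Gamma_S$ is chordal.

Let $\kappa(S)$ be the number of connected components of $\Gamma_S$. Regularity and $\kappa$ can be read from the marked essential graph in polynomial time. Non-empty subsets of regular sets are regular.

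Fix a component $C$, and let $V$ be the vertex set of the network in Lemma 3(c). For $a\in C$ put $U_a=\{X\in V:a\in X\}$ and $L_a=V\setminus U_a$. These sets are tight. For $\emptyset\ne S\subseteq C$, formula (2) gives
$$c_G(S)=\operatorname{val}\Bigl(\bigcap_{a\in S}U_a\Bigr)=\operatorname{val}\Bigl(\bigcup_{a\in S}L_a\Bigr).\tag{6}$$
For $a\ne b$, (3) now gives $\operatorname{val}(L_a\cap L_b)=2-c_G(\{a,b\})$. Therefore
$$L_a\cap L_b=\emptyset\iff\{a,b\}\text{ is double}.\tag{7}$$

**Lemma 4.** *A non-empty set $S\subseteq C$ is regular iff $\bigcup_{a\in S}L_a\ne V$. One has $c_G(S)=\kappa(S)$ if $S$ is regular, and $c_G(S)=0$ otherwise.*

*Proof.* By (6), $c_G(S)>0$ iff $\bigcup_{a\in S}L_a\neq V$.

Suppose that this holds. It then holds for all non-empty subsets of $S$, so $S$ contains neither a non-adjacent pair nor a cyclic triangle. By (7), the intersection graph of the sets $L_a$, $a\in S$, is $\Gamma_S$. Lemma 2(c) shows that $\Gamma_S$ is chordal and that $c_G(S)=\kappa(S)$.

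Conversely, let $S$ be regular, and orient $\Gamma_S$ as in $G$. A shortest directed cycle in this orientation would be chordless, hence a cyclic triangle. So the orientation is acyclic, and some $a\in S$ has no outgoing single arrow within $S$. Since $a$ is adjacent to all other nodes of $S$, we get $S\subseteq fa_G(a)$ and $c_G(S)>0$. ∎

## 4 General formula

**Theorem 1.** *Two directed graphs have the same standard imset iff they have the same marked essential graph. Explicitly,*
$$u_G=\delta_N-\delta_\emptyset-\sum_{C}\ \sum_{\substack{S\subseteq C\\ S\text{ regular}}}\kappa(S)\sum_{X\subseteq S}(-1)^{|S\setminus X|}\,\delta_{X\cup P(C)},\tag{8}$$
*where $C$ runs over the components of $G^*$.*

*Proof.* Lemma 4 gives $c_{G_C}$, Möbius inversion gives $s_{G_C}$, and (5) gives (8). The right-hand side depends only on the marked essential graph. Conversely, by Section 2.3 the marked essential graph depends only on $[G]$. ∎

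**Corollary 1.** *Among directed graphs without cyclic triangles, the essential graph alone determines the standard imset.*

**Example.** The marks cannot be dropped. Without its mark, the essential graph in our example represents a class of acyclic graphs, which has a different imset.

## 5 Adapted formula

Formula (8) may have exponentially many terms. We now replace it by expressions in cliques and separators of chordal graphs.

Fix a component $C$ and a node $a\in C$. Let $B$ consist of $a$ and all nodes of $C$ that form a double pair with $a$. Since $B\subseteq fa_G(a)$, Lemma 4 shows that $B$ is regular. Let $D_1,\dots,D_r$ be the connected components of $\Gamma_{B\setminus\{a\}}$.

Define an undirected graph $\Lambda_0$ as follows. Its nodes are those $b\in C\setminus B$ for which $B+b$ is regular. Two nodes $b,b'$ are joined if $B+b+b'$ is regular. For $1\le j\le r$, let $\Lambda_j$ be the subgraph of $\Lambda_0$ induced by the nodes with no $\Gamma$-neighbour in $D_j$.

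**Lemma 5.** *The graphs $\Lambda_0,\dots,\Lambda_r$ are chordal, and*
$$s_{G_C}(B\cup Y)=\sum_{j=0}^r m_{\Lambda_j}(Y)\qquad\text{for all }Y\subseteq C\setminus B.\tag{9}$$

*Proof.* Every node $b$ of $\Lambda_0$ is a $\Gamma$-neighbour of $a$. Let $M_b$ be the union of the sets $L_x$ over the connected component of $a$ in $\Gamma_{B+b}$. By Lemmas 4 and 2(c), $M_b$ is tight. Its complement $W_b$ is thus a tight upper set contained in $U_a$.

Let $Y$ be a non-empty set of nodes of $\Lambda_0$. By (7), $\bigcup_{x\in B\cup Y}L_x$ is the disjoint union of the following non-empty lower sets:

- the set $\bigcup_{b\in Y}M_b$, and
- the sets $\bigcup_{x\in D_j}L_x$, for those $D_j$ with no $\Gamma$-neighbour in $Y$.

As $V$ is connected, this union equals $V$ iff $\bigcup_{b\in Y}M_b=V$. By Lemma 4, $B\cup Y$ is therefore regular iff $\bigcap_{b\in Y}W_b\ne\emptyset$.

In particular, $\Lambda_0$ is the intersection graph of the sets $W_b$, whose union lies in $U_a\ne V$. By Lemma 2(c), $\Lambda_0$ and its induced subgraphs are chordal, and $B\cup Y$ is regular iff $Y$ is a complete set of $\Lambda_0$. The last equivalence extends to all $Y\subseteq C\setminus B$, because $B$ is regular and regularity passes to subsets.

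For a complete set $Y$ of $\Lambda_0$, the connected components of $\Gamma_{B\cup Y}$ are the one containing $a$ and those $D_j$ with no $\Gamma$-neighbour in $Y$. By Lemma 4, it follows that for every $Y\subseteq C\setminus B$ the value $c_G(B\cup Y)$ counts the indices $j\ge0$ for which $Y$ is a complete set of $\Lambda_j$. Now (1), (2) and Möbius inversion over the subsets of $C\setminus B$ give (9). ∎

**Theorem 2.** *The standard imset of a directed graph can be computed from its marked essential graph in polynomial time.*

*Proof.* By (5), it suffices to find each $s_{G_C}$. If $s_{G_C}(X)>0$, then $X=fa_{G_C}(a)$ for some $a\in C$, so $X$ contains the set $B$ of that node. Applying (9) to every $a\in C$ thus yields all positive values.

For the negative values, consider the complement $\bar G$, given by $pa_{\bar G}(a)=N\setminus fa_G(a)$. Since $s_{\bar G}(X)=-s_G(N\setminus X)$, complementation maps $[G]$ onto $[\bar G]$. The marked essential graph of $\bar G$ is obtained by exchanging double and non-adjacent pairs and reversing single arrows. Lines, components and marks stay the same. The positive values of $s_{\bar G_C}$ are found as above, and they give the negative values of $s_{G_C}$ through $s_{G_C}(X)=-s_{\bar G_C}(C\setminus X)$. ∎

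**Example.** Take $C=\{1,2,3,4\}$ and $a=1$. Then $B=\{1\}$, and $\Lambda_0$ has the nodes $2,3,4$ and the single edge $24$. So $m_{\Lambda_0}=\delta_{24}+\delta_3-\delta_\emptyset$, which gives the terms $\delta_{124}+\delta_{13}-\delta_1$.

## 6 Reconstruction algorithm

The first stage (Table 1) finds one graph with the given imset. The second stage (Table 2) determines which of its arrows are common to the whole class.

**Table 1: The first stage.** The input is an arbitrary imset $u$.

| Step | Action |
|---|---|
| 1 | Put $s=\delta_N-\delta_\emptyset-u$. Reject unless $\sum_X\lvert s(X)\rvert\le2n$ and (4) holds. |
| 2 | Form a bipartite graph with $\lvert s(X)\rvert$ copies of each set $X$, on the left if $s(X)<0$ and on the right if $s(X)>0$. Join a left set $S$ to a right set $T$ iff $S\subset T$. |
| 3 | Find a perfect matching. Reject if there is none. |
| 4 | For each matched pair $(S,T)$, order $T\setminus S$ arbitrarily as $a_1,\dots,a_k$ and put $pa_G(a_i)=S\cup\{a_1,\dots,a_{i-1}\}$. |

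**Table 2: The second stage.**

| Step | Action |
|---|---|
| 5 | Find the *usable* pairs $(S,T)$, those which occur in some perfect matching. |
| 6 | For each $a\in N$, let $F(a)$ be the intersection of all $S$ such that $a\in T\setminus S$ for some usable pair $(S,T)$. |
| 7 | Keep each arrow $b\to a$ of $G$ with $b\in F(a)$, and replace the other arrows by lines. Mark the cyclic triangles of $G$. |

**Theorem 3.** *The algorithm rejects iff $u$ is not the standard imset of a directed graph. Otherwise it finds a graph $G$ with $u_G=u$, and its marked essential graph. It uses $O(n^3)$ operations.*

*Proof.* The tests in Step 1 are necessary conditions, so suppose that they are passed. A perfect matching, with an ordering of each difference $T\setminus S$, defines paths in the Boolean network whose sum is a flow with demand $s$. Every such flow arises in this way, by decomposition into paths. By Lemma 1, the possible outputs of Step 4, over all matchings and orderings, are exactly the graphs with imset $u$.

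In each of these graphs the parent set of $a$ contains one of the sets $S$ listed for $a$ in Step 6. Conversely, each such $S$ is the parent set of $a$ in some output: choose a matching containing $(S,T)$ and put $a$ first. Hence $F(a)=\bigcap_{H\in[G]}pa_H(a)$, which justifies Step 7.

An input with more than $2n+2$ non-zero values can be rejected without reading further. The bipartite graph has at most $2n$ vertices. Building it and finding a matching by augmenting paths take $O(n^3)$ operations. An edge is usable iff it is in the matching or on an alternating cycle, and one computation of strongly connected components decides this for all edges (Dulmage and Mendelsohn, 1958). In Step 6, first form the union of the usable differences $T\setminus S$ for each $S$. Each $F(a)$ is then an intersection of at most $n$ sets. So Steps 6 and 7 also take $O(n^3)$ operations. ∎

**Example.** The set $34$ must be matched to $345$. The other pairs are either $(1,124),(2,23),(3,13)$ or $(2,124),(1,13),(3,23)$. Thus $F(5)=\{3,4\}$ and the other sets $F(a)$ are empty. Each matching allows two orderings, and the class has four members.

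## 7 Hierarchical decomposition and the size of a class

**Theorem 4.** *Let $G$ be any directed graph and $\omega=\omega(G)$. Given $u_G$, one can compute $|[G]|$ in time $2^\omega n^{O(1)}$, and draw a uniformly random member of $[G]$ in expected time $2^\omega n^{O(1)}$. Moreover, $|[G]|$ has a fully polynomial randomized approximation scheme, with no restriction on $\omega$.*

The proof takes Sections 7.1–7.3. It adapts the tight cut decomposition of matching theory (Lovász, 1987). The main point is Lemma 7, which shows that the indecomposable pieces are simple in our setting.

### 7.1 A small network

Put $s=s_G$. Let $\mathcal B$ consist of the sets on which $s$ is non-zero and of all unions $S\cup S'$ with $s(S),s(S')<0$. Then $|\mathcal B|=O(n^2)$.

For $X\subsetneq Y$, let $w(X,Y)$ be the number of paths from $X$ to $Y$ in the Boolean network with no interior vertex in $\mathcal B$. Classifying the other paths by their first interior vertex in $\mathcal B$ gives
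$$w(X,Y)=|Y\setminus X|!-\sum_{R\in\mathcal B,\ X\subsetneq R\subsetneq Y}w(X,R)\,|Y\setminus R|!.\tag{10}$$
Wienöbst et al. (2023) use a recursion of this kind for orderings of a clique.

Form a network on $\mathcal B$ with demand $s$ and an arc $X\to Y$ of weight $w(X,Y)$ whenever this weight is positive. Each arc enters an upper set $\{R:a\in R\}$ of value one, so flows take only the values 0 and 1. The *weight* of a flow is the product of the weights of the arcs it uses. Write $Z(J)$ for the total weight of the flows in a weighted network $J$.

**Lemma 6.** *The total weight of the flows in the network on $\mathcal B$ is $|[G]|$.*

*Proof.* Decompose the flow of a graph $H\in[G]$ into paths. Suppose that two of them, starting at $S$ and $S'$, pass through $X$. They have no common label, so $X\setminus S$ and $X\setminus S'$ are disjoint. Hence $X=S\cup S'\in\mathcal B$.

Every vertex outside $\mathcal B$ thus has zero demand and carries at most one unit. So the flow splits uniquely into paths with ends in $\mathcal B$ and no interior vertex in $\mathcal B$. This gives a flow on $\mathcal B$ together with a choice of one of the $w(X,Y)$ paths for each used arc. Conversely, such data sum to a flow in the Boolean network, which is a member of $[G]$ by Lemma 1. The two constructions are inverse, by uniqueness of the splitting. ∎

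Delete the arcs used by no flow, which can be found by maximum flow computations. The total weight is the product of the total weights of the connected components that remain. Isolated vertices contribute the factor one.

Fix any other connected component. It is a reduced network, and from now on $V$ denotes its vertex set and $U_a=\{X\in V:a\in X\}$ for $a\in N$. Values are non-negative and add up over the connected components, so (2) gives
$$\operatorname{val}(U_a)\le1,\qquad\operatorname{val}(U_a\cap U_b)\le c_G(\{a,b\}).\tag{11}$$

### 7.2 Prime quotients

Consider a partition of $V$ into parts of three kinds:

- tight lower sets, called *sources*;
- tight upper sets, called *sinks*;
- single vertices of neither kind, called *inner vertices*.

Contract each part, adding its demands and deleting its internal arcs. The result is a reduced network, which we call a *quotient*. Its sources have demand $-1$ and its sinks have demand $1$. Its upper sets are those upper sets of the original network which are unions of parts, with the same values. A quotient is *prime* if each of its tight sets consists of one part or of all parts but one.

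**Lemma 7.** *A prime quotient has at most one inner vertex and at most $\omega+1$ sources.*

*Proof.* Let $U\subseteq V$ be an upper set of value at most one. Add to it all sinks that it meets. Then remove all sources that it does not contain, and call the result $\hat U$. Lemma 2(b), applied first to upper sets and then to their complements, shows that $\hat U$ is an upper set of value at most one. It is a union of parts. By primeness, it is $\emptyset$, a sink, the complement of a source, or $V$.

Each of these contains all inner vertices or none, so the same is true of $U$. But any two distinct vertices are separated by some $U_a$. Hence there is at most one inner vertex.

Since $\omega\ge1$, we may assume that there are at least three sources. An upper set of value at most one is then of exactly one of two types:

- a *small* set contains no source and no inner vertex, and meets at most one sink;
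- a *large* set contains all sources except at most one, contains the inner vertex if there is one, and meets every sink.

The union of two intersecting small sets is small. Indeed, its value is at most one by Lemma 2(b). If it were large, there would be no inner vertex and at most two sinks. The total demand would then be negative, which is impossible.

Let $Q=\{a\in N:U_a\text{ is large}\}$. Suppose that a source $L$ lies in $U_a$ for every $a\in Q$. We claim that the set $Q$ is a vertex of $L$. Otherwise every $X\in L$ is a proper superset of $Q$, so $L$ is covered by small sets $U_a$. By merging intersecting ones, we cover $L$ by disjoint small upper sets. Since $L$ is connected, it lies in one of them, a contradiction. The claim shows that there is at most one such source.

For every other source $L$, choose $a(L)\in Q$ with $L\not\subseteq U_{a(L)}$. Let $L\ne L'$ be two of these sources. Then $a(L)\neq a(L')$, since a large set fails to contain at most one source. The upper set $U_{a(L)}\cap U_{a(L')}$ contains a third source, but neither $L$ nor $L'$. It is neither small nor large, so its value is at least two. By (11), the pair $\{a(L),a(L')\}$ is double. There are therefore at most $\omega$ of these sources. ∎

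### 7.3 Counting and sampling

*Proof of Theorem 4.* First let $J$ be a weighted prime quotient. A flow consists of a matching between some sources and sinks, together with one arc between each unmatched source or sink and the inner vertex. If there is no inner vertex, the matching must be perfect. The balance at the inner vertex is automatic, since the demands sum to zero.

Process the sinks one at a time. For each set of sources, store the total weight of the ways to supply the processed sinks from exactly these sources and the inner vertex. At the end, multiply each entry by the total weight of the ways to send the remaining sources to the inner vertex, and add up. By Lemma 7, this computes $Z(J)$ in $2^\omega n^{O(1)}$ arithmetic operations.

Now let $J$ be a quotient that is not prime. Among its tight upper and lower sets with at least two parts inside and two outside, choose a set $A$ with the fewest parts. To find it, try all choices of two parts inside and two outside. For each choice minimize $(|V|+1)\operatorname{val}(A)+|A|$, where $|A|$ counts parts. Minimizing an additive function over upper or lower sets is a minimum cut problem (Picard, 1976).

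Obtain the quotient $J'$ by contracting the complement of $A$, and the quotient $J''$ by contracting $A$. Then $J'$ is prime. Otherwise it would have a tight set with at least two parts on each side, and the side avoiding the contracted part would contradict the choice of $A$.

Each flow in $J$ uses exactly one arc between $A$ and its complement. So the flows in $J$ correspond to the pairs of flows in $J'$ and $J''$ that use the same crossing arc. Give each crossing arc $e$ of $J''$ a new weight, the total weight of the flows in $J'$ that use $e$. This is computed by the prime case, with the other crossing arcs given weight zero. With these weights, $Z(J'')=Z(J)$.

Start with the partition into single vertices and repeat. Each step reduces the number of parts, so a prime quotient is reached in $O(n^2)$ steps. In every $J''$, each weight is a positive integer and each arc is used by some flow. Hence no weight exceeds $|[G]|\le2^{n^2}$, and all numbers in the computation have polynomial length. With Lemma 6, this proves the bound for counting.

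To sample, draw a flow in the last quotient with probability proportional to its weight, by tracing back through the table. Undo the contractions in reverse order. At each one, draw in the same way a flow in $J'$ that uses the crossing arc already chosen. Doing this in every connected component gives a flow on $\mathcal B$ with probability proportional to its weight.

Finally, replace each used arc by a uniformly chosen one of its $w(X,Y)$ paths. Such a path can be drawn one step at a time, since (10) also counts the completions from sets outside $\mathcal B$. By the bijection in Lemma 6, the resulting graph is uniform in $[G]$.

For the approximation we use the theorem of Jerrum, Sinclair and Vigoda (2004) that the permanent of a non-negative matrix has a fully polynomial randomized approximation scheme. They also apply it to zero-one flows, and we use a weighted reduction of the same kind.

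In the network on $\mathcal B$, assign each used arc to its head and each unused arc to its tail. The flows are exactly the assignments in which each $X$ receives $d(X)=s(X)+\operatorname{outdeg}(X)$ arcs. Form a square matrix with one row for each arc and $d(X)$ columns for each $X$. The row of $X\to Y$ has the entry $w(X,Y)$ in the columns of $Y$, the entry 1 in those of $X$, and zeros elsewhere. By Lemma 6, its permanent is $|[G]|\cdot\prod_X d(X)!$. ∎

### 7.4 A lower bound

The counting exponential-time hypothesis (#ETH) says that, for some $\varepsilon>0$, the satisfying assignments of 3-CNF formulas in $m$ variables cannot be counted deterministically in time $O(2^{\varepsilon m})$. We use two facts about the permanent of $m\times m$ zero-one matrices. Computing it is #P-complete (Valiant, 1979). Under #ETH it cannot be computed in time $2^{o(m)}$ (Curticapean, 2018, Theorem 1.1).

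**Theorem 5.** *Computing $|[G]|$ for directed graphs $G$ is #P-complete under polynomial-time Turing reductions. Under #ETH it cannot be done in time $2^{o(\omega)}n^{O(1)}$.*

*Proof.* Equality of standard imsets can be checked in polynomial time, so the problem is in #P.

Let $A$ be an $m\times m$ zero-one matrix and let $0\le t\le m$. Take nodes $Q=\{q_1,\dots,q_m\}$, nodes $p_1,\dots,p_m$, and disjoint sets $R_{ij}$ of $tA_{ij}$ further nodes. Put $S_i=Q\setminus\{q_i\}$, $T_j=Q+p_j$ and $Y_{ij}=S_i+p_j$. Define $G_t$ by
$$pa(q_i)=S_i,\qquad pa(p_j)=Q,\qquad pa(z)=Y_{ij}\quad(z\in R_{ij}).$$
Then $\omega(G_t)=m$, the graph has at most $2m+m^3$ nodes, and
$$s_{G_t}=\sum_j\delta_{T_j}-\sum_i\delta_{S_i}+\sum_{i,j}\sum_{z\in R_{ij}}\bigl(\delta_{Y_{ij}+z}-\delta_{Y_{ij}}\bigr).$$

A used arc lies on a path from a set of negative demand to a set of positive demand. So it belongs to one of the following paths, where $z\in R_{ij}$:
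$$S_i\to Q\to T_j,\qquad S_i\to Y_{ij}\to T_j,\qquad Y_{ij}\to Y_{ij}+z,\qquad S_i\to S_i+z\to Y_{ij}+z.$$

For fixed $i,j$, consider the block formed by $Y_{ij}$ and all $S_i+z$ and $Y_{ij}+z$ with $z\in R_{ij}$. Its total demand is zero. It can be entered only from $S_i$ and left only towards $T_j$. If no flow enters it, the flow inside is unique. If a unit enters, there are $1+tA_{ij}$ possible entering arcs, and each determines the flow inside.

Each $S_i$ sends one unit and each $T_j$ receives one. The entered blocks therefore form a partial matching $M$ between rows and columns, and the remaining units pass through $Q$ in a unique way. By Lemma 1,
$$|[G_t]|=\sum_M\ \prod_{(i,j)\in M}(1+tA_{ij}).$$
This is a polynomial in $t$ of degree at most $m$, and its coefficient of $t^m$ is the permanent of $A$. Interpolation from $t=0,\dots,m$ proves both claims. ∎

## Conclusions

Once cyclic triangles are marked, essential graphs and standard imsets can be converted into each other in polynomial time for all directed graphs without loops. Counting and sampling within a class also remain polynomial when long cycles are allowed. Exact counting becomes hard only in the presence of large sets of nodes joined pairwise by two-cycles.

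Two questions are left open. One is to characterize marked essential graphs directly, as Andersson, Madigan and Perlman (1997) did in the acyclic case. The other is to describe, in terms of these representatives, which classes are covariance equivalent.
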